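\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\hel}{\mathsf h}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Ex}{\mathbb E}

\title{Thermodynamics of used recording media:\\ Which have an effective length, and how much it tells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recording medium is reused by a succession of writers who cannot see it, each addressing a reader who sees only its current state. For noiseless punched tape under memoryless punching, Toffoli found that one number, an \emph{effective length}, describes what the tape is still worth. The description is exact for small messages and, numerically, almost exact for large ones. We determine how far this extends. We assume that the cells start out independent, allow arbitrary block codes, and require vanishing average error.

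For finite-state media with arbitrary noisy writing and noiseless reading there is a dichotomy, decided by an explicit criterion. In one case $T$ uses can carry at least a constant times $\ln T$ nats per cell, so no effective length exists. This happens even in a three-state medium whose changes are all irreversible. In the other case the effective length is finite, and it determines the capacity region for any number of uses up to a factor that depends only on the medium.

For punched tape read through an arbitrary memoryless channel, the factor is universal. The capacity region lies between two multiples of one fixed region. Their ratio is at most $1/(\zeta(2)-1)\approx1.551$, and at most $e\ln2/\zeta(2)\approx1.145$ for noiseless reading; both constants are sharp. Toffoli's normalized trade-off curve is never exactly independent of wear. Its possible limits under heavy wear form a one-parameter family, with his limit at one end.
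\end{abstract}

Carol has inherited a stockroom of second-hand recording material. There is punched tape, some of it legible only through a noisy reader, and there are fogged plates and multilevel cells. Her customers write without looking at what is already there, have the message read, and return the material. She would like to label each reel with one number that says which sequences of messages it can still carry. For which materials is there such a number, and how far can she trust it?

Toffoli~\cite{toffoli} raised this question for noiseless tape. He assumed that holes and punches are independent from cell to cell, and assigned to $n$ cells of hole density $p$ the effective length $n\,\mathrm{Li}_2(1-p)$. His \emph{weak equivalence principle} says that nothing else matters when the messages are infinitesimal. His \emph{strong equivalence principle} says the same for messages of any size. He found that it is exact in the limit of heavy use. He also observed numerically, and with some surprise, that elsewhere it is false but nearly true.

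We first decide which finite-state media, read without noise, obey the weak principle (Theorem~\ref{th:weak}). Irreversibility of the marks is neither necessary nor sufficient. We then show that these same media obey the strong principle up to a constant factor (Theorem~\ref{th:finite}). For tape with independent cells and any memoryless reading noise we find the best universal factor (Theorem~\ref{th:tape}), which accounts for Toffoli's observation. Finally we identify all the ways in which his curve can settle down under heavy use (Theorem~\ref{th:limit}).

\medskip

The reuse of write-once memory goes back to Rivest and Shamir~\cite{rs}. Wolf, Wyner, Ziv, and K\"orner~\cite{wwzk} introduced the model with uninformed writers and readers, and found the total capacity $\zeta(2)$ nats per cell of noiseless virgin tape. Horovitz and Yaakobi~\cite{hy} study this and related models for multilevel cells. Noisy cells~\cite{heegard} and general acyclic transition graphs~\cite{fv} have been treated for writers who see the medium. Ahlswede and Simonyi~\cite{as} study the rate per use of indefinitely reusable memories. On the physical side, Narasimhachar et al.~\cite{nara} identify free energy with the capacity of a single write made by collective thermal operations. Our writers act cell by cell, and there are many of them.

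A reader in a hurry will find the practical content in \S\ref{s:dialogue}.

\section{Orientation}

A \textbf{finite medium} has a finite set $\Omega$ of cell states and a finite set of \textbf{strokes}. Each stroke $a$ is a stochastic matrix $P_a$ on $\Omega$. An \textbf{instruction} is a finite word $w=a_1\cdots a_l$, acting by $P_w=P_{a_1}\cdots P_{a_l}$. The empty word \textbf{spares} the cell.

A reel consists of $n$ cells whose initial states $Y_0=(Y_{01},\dots,Y_{0n})$ are independent with law $\mu$. We call $\mu$ the \textbf{condition} of the reel. There are $T$ independent, uniformly distributed messages. At stage $t$ a writer chooses instructions $X_t=(X_{t1},\dots,X_{tn})$ as a function of message $t$ alone. The cells respond independently, and a reader estimates the message from the new state $Y_t$ alone. The codebooks may be designed jointly and are known to everyone.

The \textbf{capacity region} $\CC_T(\mu)$ is the closure of the set of rate vectors $(R_1,\dots,R_T)$, per cell, at which all $T$ average error probabilities can be made to vanish as $n\to\infty$. It is convex, since a reel can be divided into parts. Put
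\[
 Q_T(\mu)=\max_{R\in\CC_T(\mu)}\sum_tR_t,\qquad C(\mu)=Q_1(\mu),\qquad Q(\mu)=\sup_TQ_T(\mu).
\]
When $Q$ is finite, $nQ$ is the \textbf{effective length} of the reel.

A \textbf{tape} is given by two different probability laws $\mu,\pi$ on any measurable space. Its condition is $\mu$. Its only stroke, \textbf{punch}, replaces the state by a fresh sample from $\pi$. The definitions above apply unchanged. Here are three examples.
\begin{itemize}
\item In \emph{noiseless tape}, $\pi$ is concentrated on ``hole'', and $\mu$ gives probability $p<1$ to ``hole'' and $1-p$ to ``blank''.
\item If that tape is read through a memoryless channel $W$, take $\pi=W_{\rm hole}$ and $\mu=pW_{\rm hole}+(1-p)W_{\rm blank}$. This gives the correct joint law of each message and its reading, and hence the correct capacity region.
\item If a write lets a cell relax completely in a heat bath, $\pi$ is the equilibrium law.
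\end{itemize}

\section{Notation}

Logarithms are natural. Entropy, relative entropy, and mutual information are $H$, $D$, and $I$. Measures are row vectors, and $\nu|_U$ is the unnormalized restriction of $\nu$ to $U$. The Hellinger distance is given by
\[
 \hel^2(\nu,\nu')=\sum_y\bigl(\sqrt{\nu(y)}-\sqrt{\nu'(y)}\bigr)^2 .
\]
We use the standard bounds $\hel^2(\nu,\nu')\le\|\nu-\nu'\|_1$ and, for probability laws,
\[
 \hel^2(\nu,\nu')\le D(\nu\|\nu')\le\sum_y\frac{(\nu(y)-\nu'(y))^2}{\nu'(y)}.
\]
We write $\mathrm{Li}_2(x)=\sum_{m\ge1}x^m/m^2$ and $\zeta(2)=\mathrm{Li}_2(1)\approx1.645$.

Two regions serve as yardsticks. One is the simplex $\Delta_T=\{R\ge0:\sum_tR_t\le1\}$. The other, $\PP_T$, is the closure of the set of vectors satisfying
\begin{equation}\label{eq:P}
 0\le R_t\le\sigma_t\ln\frac{\sigma_{t-1}}{\sigma_t}\qquad\text{for some }1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_T>0 .
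\end{equation}
It is obtained by iterating Toffoli's limiting curve $\sigma\ln(1/\sigma)$. It is convex, because $\sigma'\ln(\sigma/\sigma')$ is jointly concave.

\section{Used media as channels}

A \textbf{canonical scheme} applies independent, finitely valued random instructions $X_1,\dots,X_T$ to a single cell of initial law $\mu$. We write $\mu_t$ for the law of the cell after stage $t$, and $I_t=I(X_t;Y_t)$. This section reduces arbitrary codes to canonical schemes.

\subsection{The total}

The first lemma is of a known type. For two stages it is the sum capacity of a weak one-sided interference channel~\cite{zc}; see~\cite{farsani} for larger networks.

\begin{lemma}\label{l:sum}
For a finite medium or a tape, every canonical scheme has $(I_1,\dots,I_T)\in\CC_T(\mu)$. For a finite medium, $Q_T(\mu)$ is the supremum of $\sum_tI_t$ over canonical schemes.
\end{lemma}

\begin{proof}
Draw all codeword letters independently according to the scheme. Averaged over the earlier codebooks, the cells met by writer $t$ are independent with law $\mu_{t-1}$. Shannon's random coding theorem therefore applies at each stage, and some choice of codebooks makes the sum of the $T$ errors small.

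For the converse, take any code, and let $\Gamma(Y)=\sum_iH(Y_i)-H(Y)$. This is the relative entropy between the law of $Y$ and the product of its marginals, so it cannot increase when the cells pass through independent channels. Since $X_t$ is independent of $Y_{t-1}$,
\begin{align*}
 I(X_t;Y_t)&=\sum_iI(X_{ti};Y_{ti})-\Gamma(Y_t)+\Gamma(Y_t\mid X_t)\\
 &\le\sum_iI(X_{ti};Y_{ti})-\Gamma(Y_t)+\Gamma(Y_{t-1}).
\end{align*}
Sum over $t$, using $\Gamma(Y_0)=0$ and $\Gamma(Y_T)\ge0$. For each $i$ the instructions $X_{1i},\dots,X_{Ti}$ form a canonical scheme. Fano's inequality completes the proof.
\end{proof}

The proof does not need the cells to be alike. Thus effective lengths add when reels of different finite media are used together.

\subsection{The whole region, for tape}

For a tape put $\mu_{[s]}=s\mu+(1-s)\pi$. This is the condition of a cell that has escaped punching with probability $s$. Let $J(s)$ be the mutual information between the state of such a cell and the indicator of its having escaped. Define
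\[
 g(s)=\frac{J(s)}s,\qquad \phi(s)=D(\pi\|\mu_{[s]}),\qquad \Lambda(\tau)=\int_0^\tau\phi(s)\,\frac{ds}s .
\]
Since $0\le\phi(s)\le-\ln(1-s)$, we have $\phi(0+)=0$ and $\Lambda(1)\le\zeta(2)$. The function $J$ is continuous on $[0,1]$ and vanishes at both ends.

Let $\rho_s$ be the density of $\mu_{[s]}$ with respect to $\mu+\pi$. As $\rho_s\ge\min(s,1-s)$, we may differentiate under the integral sign for $0<s<1$. With $k(s)=\int(\rho_1-\rho_0)^2/\rho_s>0$, this gives
\begin{equation}\label{eq:calc}
 J''=-k,\qquad J-sJ'=\phi,\qquad \phi'=sk,\qquad g'=-\phi/s^2 .
\end{equation}
Because $\rho_s/s$ is nonincreasing in $s$ and $\rho_s/(1-s)$ is nondecreasing,
\begin{equation}\label{eq:mono}
 sk(s)\ \text{is nondecreasing},\qquad (1-s)k(s)\ \text{is nonincreasing}.
\end{equation}
In particular $\phi$ is convex, so $\phi(s)/s$ is nondecreasing, so $\Lambda$ is convex.

A canonical stage that spares with probability $\tau'/\tau$ takes $\mu_{[\tau]}$ to $\mu_{[\tau']}$. Let $B$ indicate that the cell is still unpunched afterwards. Then $X\to B\to Y$ is a Markov chain, and $I(X;Y)=I(B;Y)-I(B;Y\mid X)$ equals
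\begin{equation}\label{eq:rate}
 R(\tau,\tau')=J(\tau')-\frac{\tau'}\tau J(\tau)
 =\tau'\bigl(g(\tau')-g(\tau)\bigr)=\int_{\tau'}^{\tau}\frac{\tau'}s\,d\Lambda(s).
\end{equation}
For noiseless tape these are the rates used in~\cite{wwzk,toffoli}.

\begin{proposition}\label{p:region}
For a tape, $\CC_T$ is the closed convex hull of the vectors with $0\le R_t\le R(\tau_{t-1},\tau_t)$ for some $1=\tau_0\ge\dots\ge\tau_T>0$. Moreover, any independent inputs $X_1,\dots,X_T$ on $n$ cells satisfy $(I(X_t;Y_t))_{t\le T}\in n\CC_T$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:sum} and Fano's inequality, it suffices to show that $(I(X_t;Y_t))_t$ lies in $n$ times the stated hull.

Let $B_{ti}$ indicate that cell $i$ has been spared through stage $t$. Let $\theta_{ti}$ be the probability that stage $t$ spares it, and put $\tau_{ti}=\theta_{1i}\cdots\theta_{ti}$. If a variable $V$ is conditionally independent of $Y_{ti}$ given $B_{ti}$, then
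\[
 I(B_{ti};Y_{ti}\mid V)=\Ex\,J\bigl(\Pr(B_{ti}=1\mid V)\bigr).
\]
Since $J$ is concave, this can only decrease when $V$ is replaced by a finer variable with the same property. Put
\[
 j_{ti}=I(B_{ti};Y_{ti}\mid Y_{t,<i}),\qquad j'_{ti}=I(B_{ti};Y_{ti}\mid Y_{t,<i},X_t).
\]
We claim that
\begin{equation}\label{eq:chain}
 J(\tau_{ti})\ge j_{ti}\ge j'_{ti}\ge\theta_{ti}\,j_{t-1,i}.
\end{equation}
The first two inequalities are refinements of the kind just described. For the third, fix a value of $X_t$ that spares cell $i$. Then $(B_{ti},Y_{ti})=(B_{t-1,i},Y_{t-1,i})$, while $Y_{t,<i}$ consists of some coordinates of $Y_{t-1,<i}$ and independent noise. The conditional information is therefore at least $j_{t-1,i}$.

The chain rule and \eqref{eq:chain} give
\[
 I(X_t;Y_t)=I(B_t;Y_t)-I(B_t;Y_t\mid X_t)=\sum_i(j_{ti}-j'_{ti})\le\sum_i(j_{ti}-\theta_{ti}j_{t-1,i}).
\]
Fix $i$ and drop it from the notation. As long as $\tau_t>0$, the ratio $j_t/\tau_t$ is nondecreasing in $t$, starts at $0$, and is at most $g(\tau_t)$. The function $g$ is continuous and strictly decreasing, with $g(1)=0$. So there is a nonincreasing sequence $s_t\in[\tau_t,1]$ with $s_0=1$ and $g(s_t)=j_t/\tau_t$. Then
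\[
 j_t-\theta_tj_{t-1}=\tau_t\bigl(g(s_t)-g(s_{t-1})\bigr)\le R(s_{t-1},s_t).
\]
Once $\tau_t=0$ the left side vanishes by \eqref{eq:chain}, and we take $s_t=s_{t-1}$. Thus each cell contributes a vector in the stated set.
\end{proof}

It follows that $C=\max J$. Taking finer and finer steps in \eqref{eq:rate} gives $Q=\Lambda(1)$, and likewise $Q(\mu_{[\tau]})=\Lambda(\tau)$. For noiseless tape $\phi(s)=-\ln(1-(1-p)s)$, and we recover Toffoli's $Q=\mathrm{Li}_2(1-p)$.

\section{A stockroom dialogue}\label{s:dialogue}

\emph{The reels are long, and finite-length corrections are ignored.}

\smallskip
\noindent\textsc{Dan}: This tape is labeled ``one million bits''. What does that buy me?

\noindent\textsc{Carol}: A million bits, if you send them in small messages. If you need to send a single large one, 367,000 bits will fit and 571,000 will not.

\noindent\textsc{Dan}: You haven't asked how worn it is, or what kind of noise its reader makes.

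\noindent\textsc{Carol}: Both went into the label. Give me any list of messages that this reel can carry. Any other tape labeled 1,551,000 bits can carry the same list.

\noindent\textsc{Dan}: Why is there no label on that film?

\noindent\textsc{Carol}: Its cells are fresh, marked, or bleached. A pen marks fresh cells, and a bath bleaches marked cells but leaves fresh ones alone. Each customer uses the bath first, so his few marks stand out. The fewer he makes, the more each one tells.

\noindent\textsc{Dan}: But no cell ever goes back. Surely the film runs out.

\noindent\textsc{Carol}: Name any total, and with enough customers I can reach it.

\section{Weak equivalence}

When $Q$ is finite, it is all that matters for small messages.

\begin{proposition}\label{p:slow}
Suppose a finite medium or a tape has $Q<\infty$. For every $\epsilon>0$ there is a $\delta>0$ such that, for all $T$, the region $\CC_T$ contains every $R\ge0$ with $\max_tR_t\le\delta$ and $\sum_tR_t\le Q-\epsilon$. It contains no $R$ with $\sum_tR_t>Q$.
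\end{proposition}

\begin{proof}
Take a canonical scheme with $I_1+\dots+I_m>Q-\epsilon/2$, and put $\delta=\epsilon/(2m)$. Make $m$ passes along the reel. In pass $s$, successive messages use stage $s$ of the scheme on consecutive portions of relative length $R_t/I_s$. When a message does not fit, its writer applies stage $s$ to the remainder of the reel and begins the next pass. Each pass wastes less than $\delta$, so all messages are placed. Apply Lemma~\ref{l:sum} to each of the finitely many portions into which the reel has been cut. The last assertion is the definition of $Q$.
\end{proof}

It remains to decide when $Q$ is finite. In a finite medium, draw an arrow $y\to y'$ whenever $P_a(y,y')>0$ for some stroke $a$. A set of states is \textbf{closed} if no arrow leaves it. A \textbf{component} is a strongly connected component of this graph, so a cell that leaves one never returns. A stroke $a$ \textbf{keeps} a component $K$ if $P_a(y,K)=1$ for every $y\in K$. Let $\Rec(w)$ be the set of recurrent states of the Markov chain $P_w$.

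Call the medium \textbf{exhaustible} if both of the following hold.
\begin{itemize}
\item[(A)] For every word $w$, the set $\Rec(w)$ is closed.
\item[(B)] For every component $K$, the strokes that keep $K$ have a common stationary law whose support is $K$.
\end{itemize}
Condition (A) involves only the finitely many zero patterns of the matrices $P_w$. Condition (B) is a linear feasibility problem.

\begin{theorem}\label{th:weak}
If a finite medium is exhaustible, then $\sup_\mu Q(\mu)<\infty$. If it is not, then
\[
 \liminf_{T\to\infty}\frac{Q_T(\mu)}{\ln T}>0
\]
for every $\mu$ from whose support all states can be reached.
\end{theorem}

Unreachable states can be deleted, so the theorem decides the matter for every $\mu$. We prove it in the next three subsections.

\subsection{When the criterion fails}

Suppose (A) fails. Then there are $w$, $a$, $u\in\Rec(w)$, and $v\notin\Rec(w)$ with $P_a(u,v)>0$. Replacing $w$ by a power, we may assume that $E_w=\lim_lP_w^l$ exists. Let $U$ be the recurrent class of $u$ for $P_w$, and $\xi$ its stationary law. For every law $\nu$,
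\[
 (\nu E_w)(v)=0,\qquad(\nu E_w)(U)\ge\nu(U),\qquad(\nu E_w)(u)\ge\xi(u)\,\nu(U).
\]
Choose a word $w_0$ with $m_0=(\mu P_{w_0})(u)>0$, and prefix it to the first instruction. At each of $T\ge2$ stages use $w^la$ with probability $1/T$ and $w^l$ otherwise. By continuity we may evaluate this scheme in the limit $l\to\infty$.

The mass of $U$ stays at least $m_0(1-1/T)^T\ge m_0/4$. At each stage, therefore, the state $v$ has probability at least $\beta/T$, where $\beta=m_0\xi(u)P_a(u,v)/4$. Seeing $v$ reveals that the rare instruction was used. Hence
\[
 I_t=\sum_y\Pr(Y_t=y)\,D\bigl(P_{X_t|Y_t=y}\,\big\|\,P_{X_t}\bigr)\ge\frac\beta T\ln T,
\]
and $Q_T\ge\beta\ln T$.

Now suppose (A) holds but (B) fails for $K$. A stroke that keeps $K$ has a recurrent state in $K$, so by (A) all of $K$ is recurrent for it. Each of its transitions within $K$ thus lies on a cycle of its own transitions. It follows that all of $K$ is recurrent for the average of the identity and the strokes that keep $K$.

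Use the first stage to put positive mass on every state of $K$. At each later stage choose uniformly among sparing and the strokes that keep $K$. Sparing makes the chain aperiodic, so $\mu_t$ converges to a law $\nu$ that is positive on $K$, and $I_t$ converges too. If its limit were zero, we would have $\nu P_a=\nu$ for each of these strokes. Then $\nu|_KP_a\le\nu|_K$, with equality because the masses agree. Normalizing $\nu|_K$ would verify (B). So the limit is positive, and $Q_T$ grows linearly.

\subsection{Every stroke wears itself out}

Assume now that the medium is exhaustible. Let $\pi$ be a positive function on $\Omega$ whose restriction to each component is a law given by (B). Let $\eta$ be the least positive number among the values of $\pi$ and the entries of the strokes. Let $U_a$ be the union of the components kept by $a$.

\begin{lemma}\label{l:keep}
If $w$ has a recurrent state in a component $K$, then every stroke of $w$ keeps $K$ and every component reachable from $K$. In particular, each $U_a$ is closed.
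\end{lemma}

\begin{proof}
Let $K'$ be one of these components. By (A) it lies in $\Rec(w)$, so $w$ cannot lead out of it. Start a cell with law $\pi|_{K'}$, and suppose some stroke of $w$ does not keep $K'$. The first such stroke finds the cell still with law $\pi|_{K'}$. It therefore expels the cell, for good, with positive probability. This is a contradiction. For the last assertion, a stroke that keeps $K$ has a recurrent state in $K$.
\end{proof}

The next lemma is the main step. It says that repeated use of $a$ drives a cell into $U_a$, however many other strokes are inserted to prevent this.

\begin{lemma}\label{l:wear}
There are constants $c_1$ and $0<r<1$ such that, if $w$ contains the stroke $a$ at least $l$ times, then $P_w(y,\Omega\setminus U_a)\le c_1r^l$ for all $y$.
\end{lemma}

\begin{proof}
Put $N=2^{|\Omega|}$ and fix a component $K$.

\emph{Step 1. If all strokes of $w$ keep $K$ and $y\in K$, every positive entry $P_w(y,y')$ is at least $\eta_0=\eta^{2N+1}$.} (Bounds of this kind are familiar for matrices with positive diagonal and symmetric zero pattern~\cite{lorenz}.)

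Let $\nu_j$ be the law after $j$ strokes, $A_j$ its support, and $b_j=\min_{A_j}\nu_j/\pi$. Then $b_0\ge1$. If $a'$ is the next stroke, put $\xi=\pi|_{A_j}P_{a'}$. This measure has support $A_{j+1}$ and mass $\pi(A_j)$, and it satisfies $\xi\le\pi$ and $\nu_{j+1}\ge b_j\xi$. Hence $\pi(A_{j+1})\ge\pi(A_j)$. If equality holds, then $\xi=\pi|_{A_{j+1}}$ and $b_{j+1}\ge b_j$. In any case $b_{j+1}\ge\eta^2b_j$. A strict increase of $\pi(A_j)$ occurs fewer than $N$ times, which proves the claim.

\emph{Step 2. A word with at least $N$ occurrences of strokes that do not keep $K$ leads out of $K$, from any $y\in K$, with probability at least $\eta_1=(\eta\eta_0)^N$.}

We may cut the word after the $N$th such occurrence. Suppose the exit probability is zero. Consider the support of the cell's law at the start and after each of these occurrences. These are $N+1$ subsets of $K$, so two coincide. The subword between them maps that subset into itself, and hence has a recurrent state in $K$. It also contains a stroke that does not keep $K$, contrary to Lemma~\ref{l:keep}.

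So exit is possible. An exit path passes through at most $N$ runs of strokes that keep $K$, and at most $N$ other strokes. Step 1 bounds the transition probability across each run, which gives the claim.

\emph{Step 3.} Cut a word containing $a$ exactly $N|\Omega|$ times into $|\Omega|$ pieces, each containing it $N$ times. A piece begun outside $U_a$ changes the cell's component with probability at least $\eta_1$. The component can change at most $|\Omega|-1$ times, and $U_a$ is closed. So the word ends in $U_a$ with probability at least $\eta_1^{|\Omega|}$, from any start. Iterating proves the lemma.
\end{proof}

\subsection{A free-energy balance}

For measures of mass at most one put
\[
 F(\nu)=\sum_y\nu(y)\ln\frac{\nu(y)}{\pi(y)}.
\]
This function is bounded, and $|F(\nu)-F(\nu')|\le c_2\|\nu-\nu'\|_1^{1/2}$ for some constant $c_2$. Any canonical scheme has $I_t=\Ex F(\mu_{t-1}P_{X_t})-F(\mu_t)$, so
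\begin{equation}\label{eq:balance}
 \sum_tI_t=F(\mu)-F(\mu_T)+\sum_t\Ex\bigl[F(\mu_{t-1}P_{X_t})-F(\mu_{t-1})\bigr].
\end{equation}
The last sum is the free energy supplied by the writers. We must bound it.

Given a word $w$, let $U$ be the intersection of the sets $U_a$ over the strokes of $w$, with $U=\Omega$ for the empty word. Then $\pi|_UP_w=\pi|_U$, and the log-sum inequality gives $F(\nu|_UP_w)\le F(\nu|_U)$. Consequently
\[
 F(\nu P_w)-F(\nu)\le2c_2\,\nu(\Omega\setminus U)^{1/2}\le2c_2\sum_{a\text{ occurring in }w}\nu(\Omega\setminus U_a)^{1/2},
\]
where each distinct stroke is counted once.

Fix $a$. Let $q_t$ be the probability that $a$ occurs in $X_t$, and put $S_t=q_1+\dots+q_t$. The instructions are independent, so Lemma~\ref{l:wear}, applied to their concatenation, gives
\[
 \mu_t(\Omega\setminus U_a)\le c_1\prod_{s\le t}\bigl(1-(1-r)q_s\bigr)\le c_1e^{-2\gamma S_t},\qquad\gamma=\frac{1-r}2 .
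\]
Since $q_t\le1$, the contribution of $a$ to the last sum in \eqref{eq:balance} is at most
\[
 2c_2\sqrt{c_1}\sum_tq_te^{-\gamma S_{t-1}}\le2c_2\sqrt{c_1}\,e^\gamma\int_0^\infty e^{-\gamma x}dx .
\]
This bound does not depend on $\mu$, $T$, or the scheme. There are finitely many strokes, so Lemma~\ref{l:sum} completes the proof of Theorem~\ref{th:weak}.\qed

\subsection{Plates and films}

\emph{Media whose strokes commute are exhaustible.} Let $E_w$ be the Ces\`aro limit of the powers of $P_w$, and let $\nu$ be uniform. The support of $\nu E_w$ is $\Rec(w)$, and $\nu E_wP_a=(\nu P_a)E_w$ is supported in the same set. This is (A). Next, if $a$ keeps $K$, all of $K$ is recurrent for $a$, so $E_a$ maps laws with support $K$ to laws with support $K$. Applying all these commuting projections to the uniform law on $K$ gives (B).

This covers any finite-state photographic plate in which the order of exposures does not matter. It also covers a bit whose only stroke flips it, although that stroke is reversible.

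Call a medium \emph{monotonic} if all its components are single states. Then (B) is automatic, and $\Rec(w)$ consists of the states that every stroke of $w$ fixes with probability one. Thus \emph{a monotonic medium is exhaustible exactly when a stroke that fixes a state also fixes all later states.} The bath of \S\ref{s:dialogue} violates this, since it fixes ``fresh'' but not ``marked''.

In a monotonic medium the history of a cell is determined by the time it spends in each state. Since $X_t$ is independent of the past,
\[
 \sum_tI_t\le\sum_tI(X_t;Y_t\mid Y_0,\dots,Y_{t-1})\le H(Y_0,\dots,Y_T)\le|\Omega|\ln(T+2).
\]
So fresh film has $Q_T=\Theta(\ln T)$, and the logarithm in Theorem~\ref{th:weak} cannot be improved.

\section{Strong equivalence}

We now allow messages of any size, and ask how closely $Q$ determines the whole region $\CC_T$.

\subsection{Any exhaustible medium}

Let $E$ be the limit of the powers of the average of the identity and all the strokes. Then $\mu E$ is the condition reached after indiscriminate wear.

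\begin{theorem}\label{th:finite}
For every exhaustible finite medium there is a constant $\kappa$ such that, for all $\mu$,
\[
 \tfrac14\hel^2(\mu,\mu E)\le C(\mu)\le Q(\mu)\le\kappa\,\hel^2(\mu,\mu E).
\]
Consequently, for all $\mu$ and $T$,
\[
 \frac{Q(\mu)}{4\kappa}\,\Delta_T\subseteq\CC_T(\mu)\subseteq Q(\mu)\,\Delta_T .
\]
\end{theorem}

\begin{proof}
Write $h=\hel(\mu,\mu E)$. Let a fair coin choose between sparing and a long random word that approximates $E$. With $\bar\mu=(\mu+\mu E)/2$, the triangle inequality gives
\[
 C\ge\tfrac12D(\mu\|\bar\mu)+\tfrac12D(\mu E\|\bar\mu)\ge\tfrac12\hel^2(\mu,\bar\mu)+\tfrac12\hel^2(\mu E,\bar\mu)\ge h^2/4 .
\]

Let $Z$ be the union of the closed components, and first consider a law $\nu$ supported on $Z$. Every stroke keeps every closed component $K$. So $\nu E$ equals $\nu(K)\pi$ on $K$, and is stationary for all strokes. In a canonical scheme started from $\nu$, with successive laws $\nu_t$, data processing gives
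\[
 I_t=\Ex D(\nu_{t-1}P_{X_t}\|\nu E)-D(\nu_t\|\nu E)\le D(\nu_{t-1}\|\nu E)-D(\nu_t\|\nu E).
\]
Also $\nu\le\nu E/\eta$. Therefore
\[
 Q(\nu)\le D(\nu\|\nu E)\le\sum\frac{(\nu-\nu E)^2}{\nu E}\le\frac4\eta\,\hel^2(\nu,\nu E).
\]

For general $\mu$ put $m=\mu(\Omega\setminus Z)$. Since $\mu E$ is supported on $Z$, we have $m\le h^2$. Mutual information is convex in the channel, so $Q$ is convex in $\mu$ by Lemma~\ref{l:sum}. Split $\mu$ into its parts on and off $Z$. With $Q_{\max}=\sup Q$, which is finite by Theorem~\ref{th:weak}, we get
\[
 Q(\mu)\le mQ_{\max}+\frac4\eta\,\hel^2(\mu|_Z,\mu|_ZE).
\]
Finally, $\hel(\mu|_Z,\mu|_ZE)\le\sqrt m+h+\sqrt m\le3h$. So $\kappa=Q_{\max}+36/\eta$ will do.

Any one writer can achieve $C$ while the others spare every cell. By convexity $C\Delta_T\subseteq\CC_T$, which gives the inclusions.
\end{proof}

The factor must depend on the medium. Take $q$ levels with the commuting strokes $y\mapsto\max(y,j)$, and start at the lowest level. Then $C\le\ln q$. Using each pair of adjacent levels in turn as virgin tape gives $Q\ge(q-1)\zeta(2)$.

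\subsection{Any tape}

For tape there is a universal factor, and $\PP_T$ is the right yardstick.

\begin{theorem}\label{th:tape}
For every tape and every $T$,
\begin{equation}\label{eq:sandwich}
 Q\,\PP_T\subseteq\CC_T\subseteq eC\,\PP_T,\qquad\text{and}\qquad 1\le\frac{eC}Q\le\frac1{\zeta(2)-1}.
\end{equation}
For noiseless tape, the region $\CC_T/Q$ is nonincreasing in the hole density $p$, and
\[
 \frac{eC}Q\le\min\Bigl(\frac{e\ln2}{\zeta(2)},\,\frac1p\Bigr).
\]
The constants $1$, $1/(\zeta(2)-1)$, and $e\ln2/\zeta(2)$ are best possible. For each tape, $Q$ and $eC$ are the best multipliers in \eqref{eq:sandwich} that are valid for all $T$.
\end{theorem}

The proof of the two inclusions adapts the comparison with an exponential used for distributions with monotone hazard rate~\cite{bm}. The same comparison produces a factor $1/e$ in auction theory~\cite{dry}. To bound $eC/Q$ we also need to compare different tapes.

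\begin{lemma}\label{l:compare}
Let $\phi_*(s)=\sum_{m\ge1}b_ms^m$ have $b_m\ge0$ and $0<\sum b_m/m<\infty$. Define $\Lambda_*$ and $R_*$ from $\phi_*$ by the same integrals as $\Lambda$ and $R$. Define $s\mapsto s_*$ by $\Lambda_*(s_*)/\Lambda_*(1)=\Lambda(s)/\Lambda(1)$. If $\phi'/\phi_*'$ is nonincreasing, then so is $\Lambda/\Lambda_*$, and
\[
 \frac{R(\tau,\tau')}{\Lambda(1)}\le\frac{R_*(\tau_*,\tau'_*)}{\Lambda_*(1)}\qquad(0<\tau'\le\tau\le1).
\]
\end{lemma}

\begin{proof}
Suppose the ratio of two positive functions is nonincreasing. Then the ratio of their integrals from $0$ is at least the ratio of the functions, and hence is also nonincreasing. Applying this twice shows that $\Lambda/\Lambda_*$ is nonincreasing and that $\phi/\Lambda\le\phi_*/\Lambda_*$. The first of these facts gives $s_*\ge s$.

The ratio $\phi_*(s)/\Lambda_*(s)$ is the mean of $m$ under the weights $b_ms^m/m$, so it is nondecreasing in $s$. Hence
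\[
 \frac{d\ln s_*}{d\ln s}=\frac{\phi(s)/\Lambda(s)}{\phi_*(s_*)/\Lambda_*(s_*)}\le1 .
\]
Thus $\tau'/s\le\tau'_*/s_*$ for $s\ge\tau'$. Substitute this in the integral in \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tape}]
\emph{Inner inclusion.} Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\tau'/s\ge\Lambda(\tau')/\Lambda(s)$ for $s\ge\tau'$. By \eqref{eq:rate},
\begin{equation}\label{eq:ledger}
 R(\tau,\tau')\ge\Lambda(\tau')\ln\frac{\Lambda(\tau)}{\Lambda(\tau')}.
\end{equation}
Given $(\sigma_t)$ as in \eqref{eq:P}, choose $\tau_t$ with $\Lambda(\tau_t)=Q\sigma_t$ and apply Proposition~\ref{p:region}.

\emph{Outer inclusion.} Let $\hat\tau\in(0,1)$ maximize $J$. By \eqref{eq:calc}, $\phi(\hat\tau)=J(\hat\tau)=C$. Put $\hat g=C/\hat\tau$. As a function of $\ln\tau$, $g$ has slope $-\phi(\tau)/\tau$, so it is concave. At $\hat\tau$ its value is $\hat g$ and its slope is $-\hat g$. Hence
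\[
 g(\tau)\le\hat g\,\bigl(1-\ln(\tau/\hat\tau)\bigr).
\]
Given $(\tau_t)$, put $\sigma_t=\exp(-g(\tau_t)/\hat g)$. This sequence is nonincreasing and starts at $1$. The last inequality says that $\tau_t\le e\hat\tau\sigma_t$. Therefore
\[
 R(\tau_{t-1},\tau_t)=\tau_t\,\hat g\ln\frac{\sigma_{t-1}}{\sigma_t}\le eC\,\sigma_t\ln\frac{\sigma_{t-1}}{\sigma_t}.
\]
Now use Proposition~\ref{p:region} and the fact that $\PP_T$ is closed and convex.

Since $\PP_1=[0,1/e]$, the multiplier $eC$ cannot be lowered, and $Q\le eC$. The largest coordinate sum in $\PP_T$ tends to $1$ as $T\to\infty$, so the multiplier $Q$ cannot be raised.

\emph{The universal constant.} Take
\begin{equation}\label{eq:star}
 \phi_*(s)=-\ln(1-s)-s .
\end{equation}
Then $\phi'/\phi_*'=(1-s)k(s)$, which is nonincreasing by \eqref{eq:mono}. Direct integration gives $\Lambda_*(1)=\zeta(2)-1$ and $R_*(1,\tau)=-(1-\tau)\ln(1-\tau)\le1/e$. As $C=\max_\tau R(1,\tau)$, Lemma~\ref{l:compare} yields $eC/Q\le1/(\zeta(2)-1)$.

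For sharpness, let an unpunched cell never show a mark, and let a punched cell show one with probability $\epsilon$. Then
\[
 \phi(s)=-\epsilon\ln(1-s)-(1-\epsilon)\ln\Bigl(1+\frac{\epsilon s}{1-\epsilon}\Bigr)=\epsilon\phi_*(s)+O(\epsilon^2s^2)
\]
uniformly in $s$. So $C/\epsilon\to1/e$ and $Q/\epsilon\to\zeta(2)-1$ as $\epsilon\to0$.

\emph{Noiseless tape.} Let $\phi(s)=-\ln(1-bs)$ and $\phi_*(s)=-\ln(1-b's)$, where $b\le b'$ are two blank densities. Then $\phi'/\phi_*'$ is proportional to $(1-b's)/(1-bs)$, which is nonincreasing. Lemma~\ref{l:compare} and Proposition~\ref{p:region} give the nesting of the normalized regions. In particular $eC/Q$ is largest at $p=0$, where it equals $e\ln2/\zeta(2)$.

With $b=1-p$ and $p>0$ we also have $bs\le\phi(s)\le bs/p$. Hence $Q\ge b$ and $R(1,\tau)\le(b/p)\tau\ln(1/\tau)$, so $eC/Q\le1/p$. Letting $p\to1$ shows that the lower constant $1$ is sharp.
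\end{proof}

This gives the exchange rate that Toffoli asked about. In terms of capacity regions, used noiseless tape of effective length $\lambda$ can do everything that virgin tape of effective length $0.873\lambda$ can do. It can do nothing that virgin tape of effective length $\lambda$ cannot.

Inequality \eqref{eq:ledger} holds stage by stage, so the message sizes need not be known in advance. Under canonical use, any tape of effective length $\lambda$ accepts a message of size $\lambda\sigma\ln(1/\sigma)$ and is left with effective length $\sigma\lambda$. Toffoli's limiting curve is therefore a safe accounting rule for every tape.

\subsection{Can the principle be exact?}

Following~\cite{toffoli}, define the \textbf{characteristic} of a tape in condition $\mu_{[\tau]}$ by
\[
 M_\tau(\sigma)=\frac{R(\tau,\tau')}{\Lambda(\tau)},\qquad\text{where }\Lambda(\tau')=\sigma\Lambda(\tau),\quad0<\sigma<1 .
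\]
It is the information sent per unit of effective length by a canonical stage that shrinks that length by the factor $\sigma$. Exact strong equivalence would make $M_\tau$ independent of $\tau$.

\begin{theorem}\label{th:limit}
\begin{enumerate}
\item For any tape, $M_\tau$ converges pointwise as $\tau\to0$ if and only if there is an $\alpha$ such that $\Lambda(x\tau)/\Lambda(\tau)\to x^\alpha$ for all $0<x<1$. In that case $1\le\alpha\le2$, and the limit is
\[
 \frac\alpha{\alpha-1}\bigl(\sigma^{1/\alpha}-\sigma\bigr),
\]
read as $\sigma\ln(1/\sigma)$ when $\alpha=1$.
\item Every $\alpha\in[1,2]$ occurs. If $\mu$ is not absolutely continuous with respect to $\pi$, the limit exists with $\alpha=1$. If it is, and $d\mu/d\pi\in L^2(\pi)$, the limit exists with $\alpha=2$.
\item There is no tape for which $M_\tau$ is independent of $\tau\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
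1) Let $f_\tau$ be the inverse of $x\mapsto\Lambda(x\tau)/\Lambda(\tau)$ on $[0,1]$. By \eqref{eq:rate},
\begin{equation}\label{eq:Mf}
 M_\tau(\sigma)=f_\tau(\sigma)\int_\sigma^1\frac{dv}{f_\tau(v)} .
\end{equation}
Each $f_\tau$ is increasing and concave, with $v\le f_\tau(v)\le1$. So the family is precompact for locally uniform convergence on $(0,1]$.

The map $f\mapsto M$ in \eqref{eq:Mf} is continuous on the closure of this family. It is also injective. Indeed, $\Psi(\sigma)=\int_\sigma^1dv/f$ satisfies $\Psi'/\Psi=-1/M$. Thus $M$ determines $f$ up to a constant factor, and $f(1)=1$ fixes the factor. It follows that $M_\tau$ converges exactly when $f_\tau$ does.

We now use the usual argument of regular variation~\cite{bgt}. From the definition,
\[
 f_\tau(vv')=f_\tau(v)\,f_{\tau f_\tau(v)}(v').
\]
If $f_\tau$ converges, its limit is therefore continuous and multiplicative, hence a power of $v$. Convexity of $\Lambda$, together with Lemma~\ref{l:compare} for the function \eqref{eq:star}, gives
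\[
 x\ge\frac{\Lambda(x\tau)}{\Lambda(\tau)}\ge\frac{\Lambda_*(x\tau)}{\Lambda_*(\tau)}\ge(1-o(1))\,x^2
\]
uniformly in $x$. So the limit is $v^{1/\alpha}$ with $1\le\alpha\le2$, and any index $\alpha$ as in the statement lies in the same range. By monotonicity, $f_\tau\to v^{1/\alpha}$ if and only if the inverses converge to $x^\alpha$. Substitution in \eqref{eq:Mf} gives the formula.

2) Under $\pi$, put $L=\rho_1/\rho_0-1\ge-1$. Then $\Ex L=-\beta$, where $\beta$ is the mass of the singular part of $\mu$. With $\psi(x)=x-\ln(1+x)$,
\[
 \phi(s)=-\Ex\ln(1+sL)=\beta s+\Ex\,\psi(sL).
\]
For $x\ge-1/2$ we have $0\le\psi(x)\le\min(|x|,x^2)$. By dominated convergence, $\phi(s)\sim\beta s$ if $\beta>0$, and $\phi(s)\sim s^2\Ex L^2/2$ if $\beta=0$ and $\Ex L^2<\infty$.

For $1<\alpha<2$, let $\pi$ and $\mu$ be exponential laws with means $1$ and $\alpha/(\alpha-1)$. Then $\pi(L>z)=c(1+z)^{-\alpha}$ for $z\ge0$, with $c=(1-1/\alpha)^\alpha$. Therefore
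\[
 \phi(s)=O(s^2)+\int_0^\infty\frac x{1+x}\,\pi(L>x/s)\,dx\sim cs^\alpha\int_0^\infty\frac{x^{1-\alpha}}{1+x}\,dx .
\]
In all three cases $\phi$, and hence $\Lambda$, is asymptotic to a positive multiple of $s^\alpha$.

3) If $M_\tau$ were independent of $\tau$, part 1 and injectivity would give $\Lambda(s)=Qs^\alpha$ with $\alpha\ge1$. Computing $\phi'$ in two ways, we would have
\[
 -\Ex\,\frac L{1+sL}=\alpha^2Q\,s^{\alpha-1}\qquad(0<s<1).
\]
Both sides continue analytically from $(0,1)$ to the upper half-plane. At $s=iy$ the left side has modulus at most $1/y$, while the right side does not tend to zero as $y\to\infty$. This is a contradiction.
\end{proof}

With a finite reading alphabet only the two ends of the family occur. If some reading proves that a cell has never been punched, the limit is Toffoli's $\sigma\ln(1/\sigma)$. Otherwise it is $2(\sqrt\sigma-\sigma)$.

\subsection{Correlated holes}

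For noiseless tape, the assumption of independent initial holes can be relaxed at the price of a larger constant.

\begin{proposition}
Let noiseless tape consist of independent, identically distributed blocks of any fixed length. Let the hole pattern within a block have any law, with $b$ blanks on average. Then the capacity region per block satisfies
\[
 b\,\PP_T\subseteq\CC_T\subseteq(e\ln2)\,b\,\PP_T .
\]
\end{proposition}

\begin{proof}
Treat a block as one cell of a finite medium. At stage $t$ spare its positions independently with probability $\theta=\sigma_t/\sigma_{t-1}$. A reading with $m$ blanks confines $X_t$ to an event of prior probability $\theta^m$. The mean of $m$ is $b\sigma_t$, so $I_t\ge b\sigma_t\ln(1/\theta)$. Lemma~\ref{l:sum} gives the inner inclusion.

For any code, $I(X_t;Y_t)\le I(X_t;Y_t\mid Y_0)$. Given $Y_0$, the reel is a piece of virgin tape whose length is the number of blanks in $Y_0$. Apply Proposition~\ref{p:region} and Theorem~\ref{th:tape} to that piece, average using the convexity of $\PP_T$, and use Fano's inequality.
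\end{proof}

\section{Conclusions}

For blind reuse of independent cells, with long codes and vanishing average error, the reach of the effective length is as follows.
\begin{itemize}
\item A finite medium, read without noise, has an effective length in every condition exactly when it is exhaustible. Otherwise, from any condition that can reach all states, its total capacity grows at least logarithmically with the number of uses.
\item When the effective length exists, it tells exactly what can be sent in small messages.
\item It also tells what can be sent in messages of any size,
\begin{itemize}
\item within a factor depending only on the medium, for every exhaustible finite medium;
\item within the sharp factor $1/(\zeta(2)-1)$, for tape with any memoryless reading noise;
\item within the sharp factor $e\ln2/\zeta(2)$, for noiseless tape.
\end{itemize}
\item No tape has a characteristic that is exactly independent of wear. The possible limits under heavy wear are indexed by $1\le\alpha\le2$.
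\end{itemize}
We have not treated general multistate media read through noise, nor determined which growth rates between $\ln T$ and $T$ can occur.

\end{document}
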